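# The optimal rate of semidefinite approximation of convex nondominated sets in volume

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal values of a convex program with $k$ constraints, for all right-hand sides at once, are described by the nondominated set of a problem with $k+1$ criteria. Polyhedra with $m$ vertices approximate this set with a worst-case error of order $m^{-2/k}$. We determine the corresponding exponent for sets given by a linear matrix inequality of order $m$ with auxiliary variables. For every fixed $k$, every convex body in $\mathbb R^{k+1}$ contains such a set that misses at most a fraction $m^{-8/k+o(1)}$ of its volume, and the exponent cannot be improved. No smoothness is required. If the curvatures are bounded above and away from zero, the same optimal rate holds in the Hausdorff distance. Consequences are derived for the mean errors of optimal values and Lagrange multipliers. The results are existence statements about the order of the matrix inequality, not about its number of coefficients.

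**Keywords** Constrained optimization · Multiple objective programming · Semidefinite programming · Extended formulations · Convergence rate

## 1 Introduction

The right-hand sides of a constrained program (CP) are often negotiable, and one would like a small model that predicts the optimal value for all of them. Klamroth and Tind (2007) obtained such a model by treating the $k$ constraints as further criteria and approximating the nondominated set of the resulting multiple objective program (MOP). Building on Klamroth et al. (2002) and Lotov et al. (2004), they derived the rate $O(m^{-2/k})$ for convex problems and polyhedra with $m$ vertices. The same rate governs the approximation of general convex bodies (Dudley 1974; Bronshtein and Ivanov 1975; Arya et al. 2022). It is optimal for such polyhedra, both in the Hausdorff distance and in volume (Gruber 1993).

An optimization model need not list its vertices, however. It may use auxiliary variables (Yannakakis 1991) and semidefinite constraints (Gouveia et al. 2013). Ben-Tal and Nemirovski (2001) showed that auxiliary variables give exponential savings for the Euclidean ball. Shitov (2014) obtained sublinear descriptions of all polygons, and Kwan et al. (2022) described random polytopes with $v$ vertices on a sphere of fixed dimension by $O(\sqrt v)$ linear inequalities. Barvinok (2012) studied semidefinite approximations in high dimension. In the opposite direction, counting arguments show that a matrix inequality of order $m$ holds at most about $m^4$ numbers (Briët et al. 2015; Gouveia et al. 2015). A convex body requires about $\varepsilon^{-k/2}$ bits at accuracy $\varepsilon$ (Bronshtein 1976), so $m^{-8/k}$ is the best rate one can hope for.

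We show that this exponent is attained in volume, for every convex body in every fixed dimension. For bodies with curvatures bounded above and away from zero it is also attained in the Hausdorff distance. The Hausdorff case for arbitrary bodies remains open.

The main tool is a theorem about binary vectors. Hrubeš and Talebanfard (2023) separated any subset of $\{0,1\}^n$ from its complement by $O(2^{n/2})$ linear inequalities with auxiliary variables, and the role of the margin in such separations was studied by Hrubeš (2020). We achieve a separation of order $2^{n/4+o(n)}$ with margin $2^{-o(n)}$. The margin is the difficulty, because a matrix inequality controls Euclidean errors, which may concentrate on the one entry that is being read. We remove this effect with a product code (Elias 1954), decoded by linear inequalities in the spirit of Feldman et al. (2005). The geometric part lets distant portions of the boundary share constraints. This idea comes from Shitov (2014) and Kwan et al. (2022), and it is applied here on many scales and without regularity assumptions.

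Section 2 states the problem and the results. Section 3 proves the separation theorem. Section 4 constructs the approximation, proves that its rate is optimal and returns to constrained programming. Section 5 lists open questions.

## 2 Problem formulation

We write $|K|$ for Lebesgue measure, $\#U$ for cardinality, $d_H$ for the Hausdorff distance, and $\|\cdot\|$ for the Euclidean and spectral norms. The unit ball is $B$, the unit vectors are $e_i$, and $\mathbb S^m_+$ is the cone of positive semidefinite $m\times m$ matrices. A convex body is a compact convex set with interior points. Vectors in $\mathbb R^{k+1}$ are indexed from $0$, and $\geqq$ is meant componentwise.

### 2.1 Constrained programs and dominated regions

Consider the CP

$$V(b)=\max\{f(x):\ g_i(x)\ge b_i,\ i=1,\dots,k,\ x\in S\}.\tag{1}$$

Its associated MOP maximizes $z(x)=(f(x),g_1(x),\dots,g_k(x))$ over $S$. Suppose that $Z=z(S)$ is a compact subset of $[0,1]^{k+1}$ and that the *dominated region*

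$$K=\{z\geqq0:\ z'\geqq z\text{ for some }z'\in Z\}\tag{2}$$

is a convex body. Its maximal elements form the nondominated set. If we put $V(b)=0$ when (1) is infeasible, then $|K|=\int_{[0,1]^k}V(b)\,db$. This volume is also known as the hypervolume of the nondominated set.

### 2.2 Semidefinite models

A *model of order $m$* is a set $Q=\pi(\mathcal L\cap\mathbb S^m_+)$, where $\mathcal L$ is an affine space of symmetric matrices and $\pi$ is an affine map. The model is *polyhedral* if $\mathcal L$ consists of diagonal matrices. In that case $Q$ is described by $m$ linear inequalities with auxiliary variables.

For $0<a\le1$, a convex body is *$a$-round* if each of its boundary points lies on the boundary of a ball of radius $a$ inside the body and on the boundary of a ball of radius $1/a$ containing the body.

### 2.3 Main results

**Theorem 1** *Let $k\ge1$ and $\tau>0$.*

(1) *For $m\ge m_0(k,\tau)$, every convex body $K\subset\mathbb R^{k+1}$ contains a model $Q$ of order $m$ with*
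$$|K\setminus Q|\le m^{-8/k+\tau}|K|.$$

(2) *For $m\ge m_0(k,\tau,a)$, every $a$-round body $K\subset\mathbb R^{k+1}$ contains a model $Q$ of order $m$ with $d_H(K,Q)\le m^{-8/k+\tau}$.*

**Theorem 2** *For each $k\ge 1$ there is $c>0$ with the following property. For every $m\ge2$ there is a $\frac13$-round body $K\subseteq B\subset\mathbb R^{k+1}$ such that all models $Q\subseteq K$ of order $m$ satisfy*
$$\min\{|K\setminus Q|,\ d_H(K,Q)\}\ge c\,(m^4\log m)^{-2/k}.$$
*There is also a dominated region (2) with this property. For polyhedral models, $m^4$ may be replaced by $m^2$.*

**Table 1** Worst-case relative volume error for convex bodies in $\mathbb R^{k+1}$, with $k$ fixed

| Inner approximation | Error |
|---|---|
| Polytope with $m$ vertices | $\Theta(m^{-2/k})$ (classical) |
| Polyhedral model of order $m$ | at least $m^{-4/k-o(1)}$ |
| Semidefinite model of order $m$ | $m^{-8/k+o(1)}$ |

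## 3 Separation of binary vectors by small matrix inequalities

### 3.1 Systems and valid functions

A *weighting* of a set $X$ is a finitely supported function $\mu:X\to\mathbb R$, possibly with negative values. We write $\mu(\phi)=\sum_x\mu_x\phi(x)$. A *system of order $m$* is a map $A:X\to\mathbb S_+^m$. A weighting is *admissible* if $\mu(A)\succeq0$. A real function $\phi$ is *valid* if $\mu(\phi)\ge0$ for all admissible $\mu$.

For a nonempty set $X\subseteq\mathbb R^{k+1}$ put

$$Q(X,A)=\Big\{\sum_z\mu_z z:\ \mu(1)=1,\ \mu(A)\succeq0\Big\}.\tag{3}$$

Thus the nonnegativity of the weights in a convex combination is replaced by one matrix inequality. The set (3) contains $X$, and every valid affine function is nonnegative on it. If the set is bounded, then $\sum\mu_z z$ is an affine function of $\mu(A)$ on $\{\mu(1)=1\}$, since otherwise the set would contain a line. It is then a model of order $m$.

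The following rules are immediate.

* **(R1)** Combining systems into a block diagonal system preserves their valid functions. Nonnegative combinations of valid functions are valid.
* **(R2)** Let $X'\subseteq X$ and $\alpha:X'\to\Omega$. If $\phi$ is valid for a system $A$ on $\Omega$, then $\phi\circ\alpha$ is valid for $A\circ\alpha$, both being extended by zero outside $X'$.
* **(R3)** To *tabulate* a map with $t$ values is to add the indicator functions of these values as $t$ blocks of order one. Every admissible $\mu$ with $\mu(1)=1$ then induces a probability distribution on the values.
* **(R4)** If $\phi$ maps $X$ into a box $\prod_j[l_j,h_j]$, the blocks $1$, $\phi_j-l_j$ and $h_j-\phi_j$ make $\ell\circ\phi$ valid for every affine $\ell$ that is nonnegative on the box.

### 3.2 The separation theorem

Let $d$ denote the Hamming distance.

**Theorem 3** *There are numbers $\Lambda_n=2^{O(n/\log n)}$, $n\ge2$, with the following property. Whenever $\emptyset\ne\Omega_0\subseteq\Omega\subseteq\{0,1\}^n$, there is a system on $\Omega_0$ of order at most $\Lambda_n(\#\Omega)^{1/4}$ for which all functions*
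$$\Lambda_n\,d(\cdot,b)-1,\qquad b\in\Omega\setminus\Omega_0,$$
*are valid.*

*Proof* We include the constant $1$ as a block. It then suffices to consider admissible $\mu$ with $\mu(1)=1$, because the case $\mu(1)=0$ follows by adding a small point mass and passing to the limit. The system constructed below does not depend on $b$. For its analysis, fix $b$ and define the *deviation* of a function $\phi$ on the cube by
$$\operatorname{dev}(\phi)=\mu(\mathbf 1[\phi\ne\phi(b)]).$$
If a pair $(\phi,\phi')$ is tabulated, every function of the pair has deviation at most $\operatorname{dev}(\phi)+\operatorname{dev}(\phi')$.

*Step 1: Hashing.* Let $r=2^\ell$ be the least power of two with $r^4\ge2\#\Omega$. A random linear map $\mathbb F_2^n\to\mathbb F_2^{4\ell}$ sends $b$ into the image of $\Omega_0$ with probability at most $1/2$. Hence there are $n+1$ such maps among which, for every $b\notin\Omega_0$, at least one avoids this event.

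Each output bit is a sum of input bits. Tabulate the input bits and all pairs consisting of a partial sum and the next summand. Then every output bit has deviation at most $\mu(d(\cdot,b))$. By (R1) and (R2), and at the cost of factors polynomial in $n$, we may assume that $\Omega=\{0,1\}^{4\ell}$, where $\ell\le n$.

Write its elements as $a=(a_1,a_2,a_3,a_4)\in\{1,\dots,r\}^4$ and tabulate each $a_i$. With $\eta=\mu(d(\cdot,b))$ we have $\operatorname{dev}(a_i)\le\eta$. We must ensure that $\eta\ge2^{-O(n/\log n)}$.

*Step 2: Encoding.* Let $T_j(a)=1$ if $(a_1,a_2,a_3,j)\in\Omega_0$, and $T_j(a)=-1$ otherwise. Tabulate the $r$ pairs $(\mathbf 1[a_4=j],T_j)$. On $\Omega_0$, the equation $a_4=b_4$ implies $T_{b_4}(a)=1\ne T_{b_4}(b)$. Therefore

$$\operatorname{dev}(T_{b_4})\ge1-\eta.\tag{4}$$

Choose a power of two $q\in[\sqrt n,2\sqrt n)$, and put $t=\lceil\ell/\log_2q\rceil$ and $R=(4q)^t$. Then $t=O(n/\log n)$ and $r\le R\le4^tqr$. By the Gilbert–Varshamov bound there is a code $\{\pm1\}^q\to\{\pm1\}^{4q}$ whose words differ pairwise in at least $1/8$ of their positions.

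Pad $(T_1,\dots,T_r)$ with constants to a $t$-dimensional array of side $q$. Encode all lines in the first direction, then all lines of the new array in the second direction, and so on. This produces a vector $w(a)\in\{\pm1\}^R$ that depends only on $(a_1,a_2,a_3)$.

Tabulate every line that is encoded in this process, using at most $t2^qR$ blocks. The deviation of an entry of such a line is at most the probability that the line differs from its value at $b$. This probability is at most $8$ times the average deviation of the entries of its encoding. Applying this in each of the $t$ directions gives

$$\operatorname{dev}(T_j)\le\frac{8^t}{R}\sum_{i=1}^R\operatorname{dev}(w_i),\qquad j=1,\dots,r.\tag{5}$$

*Step 3: Splitting the code into random factors.* Let $\circ$ denote the entrywise product. Choose matrices $Z(i,j)\in\{\pm1\}^{R\times r}$, $1\le i,j\le r$, with independent uniform entries. Define $Z'$ by
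$$Z'(a_1,a_2)e_{a_3}=w(a)\circ Z(a_1,a_2)e_{a_3}.$$
The entries of $Z'$ are also independent and uniform. We can therefore fix a choice for which

$$\Big\|\sum_{i,j}x_ix'_jZ(i,j)\Big\|\le10\sqrt R\quad\text{for all unit vectors }x,x',\tag{6}$$

and likewise for $Z'$. Indeed, the maximum of a four-linear form on unit vectors is at most twice its maximum on $\frac18$-nets of the four spheres. By Hoeffding's inequality, the latter exceeds $5\sqrt R$ with probability at most $17^{4R}e^{-25R/2}<1/2$.

Let $H\in\{\pm1\}^{R\times r}$ consist of $r$ columns of a Hadamard matrix, so that $\|H\|=\sqrt R$. Put $\xi(a)=Z(a_1,a_2)e_{a_3}\circ He_{a_3}$, and define $\xi'$ from $Z'$ in the same way. Then $w=\xi\circ\xi'$. Tabulate the $R$ pairs $(\xi_i,\xi'_i)$.

*Step 4: Two matrix inequalities.* Add the block $\binom{e_{a_1}}{e_{a_2}}\binom{e_{a_1}}{e_{a_2}}^T$ of order $2r$. It makes the form $(\phi,\phi')\mapsto\mu(\phi\phi')$ positive semidefinite on the span of the entries of $e_{a_1}$ and $e_{a_2}$. This span contains the constants, and the Cauchy–Schwarz inequality holds on it.

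For a unit vector $x\in\mathbb R^R$, the matrix $D=(x^TZ(i,j)e_{b_3})_{i,j}$ has norm at most $10\sqrt R$ by (6). Moreover,
$$x^T\big(Z(a_1,a_2)-Z(b_1,b_2)\big)e_{b_3}=(e_{a_1}-e_{b_1})^TDe_{a_2}+(D^Te_{b_1})^T(e_{a_2}-e_{b_2}).$$
Since $\mu(\|e_{a_i}-e_{b_i}\|^2)\le2\eta$ and $\mu(\|De_{a_2}\|^2)\le100R$, it follows that

$$\|\mu(Z)e_{b_3}-Z(b_1,b_2)e_{b_3}\|\le20\sqrt{2R\eta}.\tag{7}$$

Next, the matrix $\Gamma(a)=Z(a_1,a_2)-\operatorname{diag}(\xi(a))H$ has norm at most $11\sqrt R$, and its column $a_3$ vanishes. We may thus add the positive semidefinite block
$$\begin{pmatrix}11\sqrt R\,I&\Gamma(a)\\ \Gamma(a)^T&11\sqrt R\,(I-e_{a_3}e_{a_3}^T)\end{pmatrix}.$$
Applying $\mu$ and taking the Schur complement gives

$$\|\mu(Z)e_{b_3}-\mu(\xi)\circ He_{b_3}\|=\|\mu(\Gamma)e_{b_3}\|\le11\sqrt{R\eta}.\tag{8}$$

Add the analogous block for $Z'$.

*Step 5: Conclusion.* Since $Z(b_1,b_2)e_{b_3}=\xi(b)\circ He_{b_3}$, (7) and (8) give $\|\mu(\xi)-\xi(b)\|\le40\sqrt{R\eta}$. We have $\operatorname{dev}(\xi_i)=|\mu(\xi_i)-\xi_i(b)|/2$, so the entries of $\xi$ have average deviation at most $20\sqrt\eta$. The same holds for $\xi'$. Hence the entries of $w$ have average deviation at most $40\sqrt\eta$.

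Now (4) and (5) yield $1-\eta\le40\cdot8^t\sqrt\eta$, and so $\eta\ge(41\cdot8^t)^{-2}$. The blocks added after the hashing have total order $O(t2^qR)=r\,2^{O(n/\log n)}$. □

## 4 Approximation of convex bodies applied to constrained programming

We assume that $r_0B\subseteq K\subseteq B$. For Theorem 1(1) this holds with $r_0=1/(k+1)$ after an affine map, by John's theorem. For Theorem 1(2) a translation and a scaling depending only on $a$ suffice.

Fix an integer $L>k$, let $\kappa$ be large, and put $\delta_i=\kappa^{-i}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$, and the required size of $\kappa$, may depend on $k$, $L$ and, for round bodies, $a$. We write $\alpha\lessapprox\beta$ if $\alpha\le\kappa^C\beta$ for an exponent $C$ that depends **only on $k$**.

### 4.1 Nets of Lagrange multipliers

Write $z=(z_0,y)$ with $y\in\mathbb R^k$. For $p\in\mathbb R^k$ define the Lagrangian bound and its slack by
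$$h(p)=\max_{z\in K}(z_0+p^Ty),\qquad s_p(z)=h(p)-z_0-p^Ty.$$
We first treat the multipliers in $P=[-1,1]^k$. Let $Y$ be the projection of $K$ onto the $y$-coordinates, and put
$$G(y,p)=\min\{s_p(z_0,y):(z_0,y)\in K\},\qquad F(p,\delta)=\{y\in Y:G(y,p)\le\delta\}.$$
The function $G$ is nonnegative and convex in each argument. Also, $G(y,p)+p^Ty$ is a function of $y$ plus a function of $p$. The sets $F(p,\delta)$ are convex bodies. Shrinking $K$ towards a zero of $s_p$ shows that

$$|F(p,\lambda\delta)|\le\lambda^k|F(p,\delta)|\qquad(\lambda\ge1).\tag{9}$$

For every convex body $F\subset\mathbb R^k$, John's theorem gives

$$|F|\,|(F-F)^\circ|=\Theta(1),\tag{10}$$

where $^\circ$ denotes the polar.

We compare multipliers in the pseudometric
$$\varrho_\delta(p,p')=\max_{z\in K}\Big|\ln\frac{s_p(z)+\delta}{s_{p'}(z)+\delta}\Big|,$$
which is nonincreasing in $\delta$. For $p\in P$ and $0<\delta\le1$ put $E(p)=\frac{\delta}{10}(F(p,\delta)-F(p,\delta))^\circ$. We claim that

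$$|s_{p+q}(z)-s_p(z)|\le\tfrac15(s_p(z)+\delta)\qquad(q\in E(p),\ z\in K).\tag{11}$$

To see this, take $z^*=(z_0^*,y^*)\in K$ with $s_p(z^*)=0$. The point $z^*+\frac{\delta}{s_p(z)+\delta}(z-z^*)$ has slack at most $\delta$. Therefore $|q^T(y-y^*)|\le(s_p(z)+\delta)/10$. This implies $0\le h(p+q)-h(p)-q^Ty^*\le\delta/10$, and (11) follows.

The same shrinking shows that $F(p,\delta)$ contains a ball of radius $\Theta(\delta)$. Thus all sets $p+E(p)$ lie in a fixed cube $P^+$ of side $O(1)$.

For $1\le i\le L$, let $U_i\subseteq P$ be a maximal set whose pairwise $\varrho_{\delta_i}$-distances are at least $1$. By (11), the sets $u+E(u)$, $u\in U_i$, formed with $\delta=\delta_i$, are disjoint. Their volumes are bounded below, so $U_i$ is finite. The next bounds are a version of known estimates for Macbeath regions (Arya et al. 2022). We give a short independent proof.

**Lemma 1** *For $1\le i\le L$ we have $\sum_{u\in U_i}|F(u,\delta_i)|=O(1)$ and $\#U_i=O(\delta_i^{-k/2})$.*

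*Proof* Put $\delta=\delta_i$, $\beta(p)=|F(p,2\delta)|$ for $p\in P^+$, and
$$\Phi(\zeta)=\int_{P^+}\int_Ye^{-\zeta G(y,p)}\beta(p)\,dy\,dp.$$
This function is entire, and it is bounded for $\operatorname{Re}\zeta\ge0$. For imaginary $\zeta$, the kernel is a Fourier kernel multiplied by unimodular functions of $y$ and of $p$. Plancherel's theorem therefore gives
$$|\zeta^k\Phi(\zeta)^2|\le(2\pi)^k|Y|\,\|\beta\|_{L^2}^2$$
on the imaginary axis. By the Phragmén–Lindelöf principle, the same bound holds in the right half-plane. Since $\Phi(1/\delta)\ge e^{-2}\|\beta\|_{L^2}^2$, we obtain $\|\beta\|_{L^2}^2=O(\delta^k)$.

By (11), $\beta\ge|F(u,\delta)|$ on $u+E(u)$. Hence $\sum_u|E(u)||F(u,\delta)|^2=O(\delta^k)$. By (10), $|E(u)||F(u,\delta)|=\Theta(\delta^k)$, which proves the first claim. The second follows from
$$\sum_u\big(|E(u)||F(u,\delta)|\big)^{1/2}\le\Big(|P^+|\sum_u|F(u,\delta)|\Big)^{1/2}.\qquad\square$$

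### 4.2 Points with many nearly optimal multipliers

The cost of our construction depends on the numbers
$$\deg_i(y)=\#\{u\in U_i:G(y,u)\le\kappa\delta_i\}.$$
These can be large near corners of $K$. We show that this happens only on a small set.

For a convex body $F\subset\mathbb R^k$ and $x\in F$, let $M_F(x)=(F-x)\cap(x-F)$ be the Macbeath region, centered at the origin. We use the classical estimate

$$\big|\{x\in F:|M_F(x)|\le\theta|F|\}\big|\le C_k\,\theta^{2/(k+1)}|F|\qquad(\theta>0).\tag{12}$$

It combines the upper bound for the volume of the wet part of a convex body with the comparison between Macbeath regions and minimal caps (Bárány and Larman 1988). For $k=1$ it is trivial.

**Lemma 2** *Let $1\le i\le L$ and $1\le w\le\kappa^L$. Outside a subset of $Y$ of measure $\lessapprox1/w$,*
$$\deg_i(y)\lessapprox w^{(k-1)/(k+1)}.$$
*If $K$ is round, then $\deg_i(y)\lessapprox1$ for all $y\in Y$.*

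*Proof* Put $\delta=\delta_i$, $F_p=F(p,2\kappa\delta)$ and $W_y=\{p\in P^+:G(y,p)\le2\kappa\delta\}$. Let $p\in W_y$. For $y'\in F_p$ and $p'\in W_y$ we have
$$(p'-p)^T(y'-y)=G(y',p)+G(y,p')-G(y,p)-G(y',p')\le4\kappa\delta.$$
Macbeath regions are symmetric. Hence $M_{W_y}(p)\subseteq8\kappa\delta(F_p-F_p)^\circ$, and similarly with the roles exchanged. By (10),

$$|M_{W_y}(p)|\,|F_p|\lessapprox\delta^k,\qquad|M_{F_p}(y)|\,|W_y|\lessapprox\delta^k.\tag{13}$$

For a pair $(y,u)$ counted by $\deg_i(y)$, put $\omega=|W_y|\,|F(u,\delta)|/\delta^k$. By (11), $u+E(u)\subseteq W_y$, so $\omega$ is bounded below by a positive constant. Call the pair *light* if $\omega\le w$, and *heavy* otherwise.

Fix $y$ and consider the pairs with $\omega\in(v/2,v]$. Their sets $u+E(u)$ are disjoint subsets of $W_y$, each of volume $\Theta(|W_y|/v)$. Every point $p$ of such a set has $F_p\supseteq F(u,\delta)$, and hence $|M_{W_y}(p)|\lessapprox|W_y|/v$ by (13). By (12), the number of these pairs is $\lessapprox v^{1-2/(k+1)}$. Summing over $O(\log\kappa)$ dyadic values of $v$ shows that every $y$ lies in $\lessapprox w^{(k-1)/(k+1)}$ light pairs.

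Now fix $u$. If $(y,u)$ is heavy, (13) gives $|M_{F_u}(y)|\lessapprox|F_u|/w$. By (12) and (9), these points $y$ have measure $\lessapprox w^{-2/(k+1)}|F(u,\delta)|$. By Lemma 1, the integral over $Y$ of the number of heavy pairs is $\lessapprox w^{-2/(k+1)}$. Markov's inequality shows that this number exceeds $w^{(k-1)/(k+1)}$ only on a set of measure $\lessapprox1/w$.

Finally, let $K$ be round. The outer ball at a zero of $s_u$ shows that $F(u,\delta)$ has diameter $O(\sqrt\delta)$. The inner ball at the highest point of $K$ above $y$ shows that, for $p\in W_y$, the direction of $(1,p)$ is within $O(\sqrt{\kappa\delta})$ of the normal there. Thus $W_y$ has diameter $O(\sqrt{\kappa\delta})$. All pairs are therefore light for $w=\kappa^k$. □

### 4.3 A tree of local coordinates

Put $U_0=\{0\}$. Assign to each $u'\in U_{i+1}$ a *parent* $u\in U_i$ with $\varrho_{\delta_i}(u,u')=O(1)$. For $i\ge1$ this is possible by maximality, and for $i=0$ because the slacks are bounded. Nodes on different levels are regarded as distinct.

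A node $u\in U_i$ defines a norm on the $(k+2)$-dimensional space of affine functions of $z$:
$$\|\phi\|_u=\max_{z\in K}\frac{|\phi(z)|}{s_u(z)+\delta_i}.$$
For a child $u'$ of $u$ we have $\|\phi\|_u=O(\|\phi\|_{u'})$ and $\|\phi\|_{u'}=O(\kappa\|\phi\|_u)$.

**Lemma 3** *Every node has $\lessapprox1$ children. Moreover, each node $u$ has a basis $\varphi_u$ of the affine functions, written as a column vector, with the following properties.*

(1) *The basis functions have norm at most $2$ in $\|\cdot\|_u$, and the coordinates of any $\phi$ have absolute value at most $2\|\phi\|_u$.*

(2) *For each child $u'$ of $u$ we have $\varphi_{u'}=M\varphi_u$, where $M$ belongs to a fixed set of $\lessapprox1$ matrices.*

*Proof* The slack functions of the children of $u$ have norm $O(1)$ in $\|\cdot\|_u$. For distinct children $u',u''$, after exchanging them if necessary, there is a point of $K$ where $s_{u'}-s_{u''}\ge s_{u''}+\delta_{i+1}$. Hence $\|s_{u'}-s_{u''}\|_u$ is at least a constant multiple of $1/\kappa$. A volume argument bounds the number of children by $O(\kappa^{k+2})$.

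By Auerbach's lemma, every norm has a basis satisfying (1) with $1$ in place of $2$. Use such a basis at the root. Given $\varphi_u$, an Auerbach basis for $\|\cdot\|_{u'}$ has the form $M\varphi_u$, where the entries of $M$ are $O(1)$. Round them to multiples of $\kappa^{-2}$. This changes the basis functions by $O(1/\kappa)$ in $\|\cdot\|_{u'}$, so both properties hold for large $\kappa$. □

The *digit* of $u'$ consists of its matrix $M$ and its index among its siblings. Encode digits by $n_0$ bits, where $2^{n_0}\lessapprox1$. The *name* of a node is the sequence of digits on its path from the root, padded with zeros to length $n=Ln_0=O(\log\kappa)$. Nodes on one level have distinct names. We apply $d$ and linear maps to nodes through their names. The factor in Theorem 3 is then $\Lambda_n=\kappa^{o(1)}$.

### 4.4 Construction of the matrix inequality

**Theorem 4** *Let $1\le j\le L$ and $\Delta\ge1$. Let $X$ be the set of points $(z_0,y)\in K$ with $\deg_i(y)\le\Delta$ for $1\le i\le j$. There is a system on $X$ of order*
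$$\lessapprox\Delta^{3/4}\delta_j^{-k/8}$$
*for which $s_p+\kappa\delta_j$ is valid for every $p\in P$.*

*Proof* We may assume that $\Delta\le\max_i\#U_i$.

*Step 1: Buckets.* We use two-level hashing (Fredman et al. 1984). For $z\in X$ and $0\le i\le j$, the set
$$N_i(z)=\{v\in U_i:s_v(z)\le\kappa\delta_i\}$$
has at most $\Delta$ elements. Membership is decided by halfspaces in $\mathbb R^{k+1}$, so at most $(\#U_i+1)^{k+1}=\kappa^{O(1)}$ different sets occur.

Choose a random linear map $\sigma:\mathbb F_2^n\to\mathbb F_2^\nu$, where $\kappa\Delta\le2^\nu<2\kappa\Delta$. Its fibers divide each $N_i(z)$ into *buckets*. A bucket with more than $2^t$ members contains $t+1$ affinely independent names. For a given set $N_i(z)$, the probability that this occurs is at most $\Delta^{t+1}2^{-\nu t}\le\Delta\kappa^{-t}$. Taking $t=O(1)$ large enough, we can fix $\sigma$ so that all buckets have $O(1)$ members. For each bucket fix a set $J$ of $O(1)$ bit positions on which its members differ pairwise.

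For $u\in U_i$ and $z\in X$, consider the bucket of $N_i(z)$ with hash value $\sigma(u)$. Put $\alpha_u(z)=v$ if it has a member $v$ that agrees with $u$ on $J$ and satisfies $s_v(z)\le\kappa^{1/3}\delta_i$. Otherwise put $\alpha_u(z)=\bot$. Then:

* **(a)** If $\alpha_u(z)=v\ne\bot$, then $\|\varphi_v(z)\|_\infty\le4\kappa^{1/3}\delta_i$.
* **(b)** If $s_u(z)\le\kappa^{1/3}\delta_i$, then $\alpha_u(z)=u$.
* **(c)** If $s_u(z)\le\kappa\delta_i$, then $\alpha_u(z)\in\{u,\bot\}$.

*Step 2: Blocks.* Let $u\in U_i$, $i<j$, have a child $u'$, and abbreviate $\alpha=\alpha_u$ and $\alpha'=\alpha_{u'}$. Call $z$ *consistent* if $\alpha(z)$ and $\alpha'(z)$ are nodes and $\alpha'(z)$ is a child of $\alpha(z)$ with the same digit as $u'$. Partition $X$ into *pieces* according to the following data:

* the sets $J$ and $J'$ used to define $\alpha(z)$ and $\alpha'(z)$;
* which of $\alpha(z),\alpha'(z)$ equal $\bot$, and whether $z$ is consistent;
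* if $\alpha(z)\ne\bot$, the cube of a fixed grid of mesh $\delta_{i+1}/\kappa$ that contains $\varphi_{\alpha(z)}(z)$.

By linearity, $\sigma(u')$ is determined by $i$, $\sigma(u)$ and the digit of $u'$. Consequently a piece $X'$, together with the restrictions of $\alpha$ and $\alpha'$ to it, is determined by $i$, $\sigma(u)$, the digit of $u'$, the listed data, and the bits of $u$ on $J$ and of $u'$ on $J'$. For fixed $i$ and $\sigma(u)$, only $\lessapprox1$ different triples $(X',\alpha,\alpha')$ therefore occur among all edges $(u,u')$.

For each $i$, each hash value and each such triple we add the following blocks once, extended by zero outside $X'$.

First, we add the blocks of (R4) for the bits of $\alpha$ and $\alpha'$, for $\varphi_{\alpha(z)}(z)$ in its grid cube, and for $\varphi_{\alpha'(z)}(z)$ in the box given by (a). Quantities that refer to $\bot$ are omitted. Second, if $\alpha\ne\bot$, we add the system of Theorem 3, composed with $\alpha$, for
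$$\Omega=\Omega_{i,\sigma(u)}=\{v\in U_i:\sigma(v)=\sigma(u)\},\qquad\Omega_0=\alpha(X').$$

By Hölder's inequality and Lemma 1, the total order is
$$\lessapprox\sum_{i<j}\ \sum_{\gamma\in\mathbb F_2^\nu}(\#\Omega_{i,\gamma})^{1/4}\le\sum_{i<j}(2\kappa\Delta)^{3/4}(\#U_i)^{1/4}\lessapprox\Delta^{3/4}\delta_j^{-k/8}.$$

*Step 3: Telescoping.* Fix $p\in P$. Choose $u_j\in U_j$ with $\varrho_{\delta_j}(p,u_j)<1$, and let $u_0,\dots,u_{j-1}$ be its ancestors. Monotonicity in $\delta$ and the triangle inequality give

$$s_p+\delta_i=\Theta(s_{u_i}+\delta_i)\quad\text{on }K.\tag{14}$$

By Lemma 3, $s_p=c_i^T\varphi_{u_i}$ with $\|c_i\|=O(1)$. Define
$$\psi_i(z)=\begin{cases}\delta_i,&\alpha_{u_i}(z)=\bot,\\ c_i^T\varphi_v(z)+\kappa^{2/3}\delta_i\,d(v,u_i),&\alpha_{u_i}(z)=v\ne\bot.\end{cases}$$
For large $\kappa$, (b) gives $\psi_0=s_p$. By (a) and the box constraints of the last edge, $\psi_j+\kappa\delta_j$ is valid. It remains to prove that each $\psi_i-\psi_{i+1}$ is valid. We do so separately on each piece $X'$ of the edge $(u,u')=(u_i,u_{i+1})$.

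Put $\bar\psi=\delta_{i+1}$ if $\alpha'=\bot$ on $X'$, and $\bar\psi=\kappa^{3/4}\delta_{i+1}$ otherwise. Then $\bar\psi\le\delta_i$. Since $n=O(\log\kappa)$, the box constraints make $\bar\psi-\psi_{i+1}$ valid on $X'$. There are four cases.

*Case 1: $\alpha=\bot$ on $X'$.* Here $\psi_i=\delta_i\ge\bar\psi$, which suffices.

*Case 2: $X'$ is consistent.* Let $M$ be the matrix in the digit of $u'$. Then $c_i=M^Tc_{i+1}$, $\varphi_{\alpha'}=M\varphi_\alpha$ and $d(\alpha',u')=d(\alpha,u)$. The linear terms cancel exactly, leaving the valid function
$$\psi_i-\psi_{i+1}=\kappa^{2/3}(\delta_i-\delta_{i+1})\,d(\alpha,u).$$

*Case 3: $X'$ is not consistent, and $\alpha(z^\circ)=u$ for some $z^\circ\in X'$.* Then $\alpha'(z^\circ)\ne u'$. If $\alpha'=\bot$, (b) gives $s_{u'}(z^\circ)>\kappa^{1/3}\delta_{i+1}$. Otherwise (c) gives $s_{u'}(z^\circ)>\kappa\delta_{i+1}$. In both situations (14) yields
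$$c_i^T\varphi_u(z^\circ)=s_p(z^\circ)\ge2\bar\psi.$$
The linear form $c_i^T$ varies by $O(\delta_{i+1}/\kappa)$ on the grid cube of $X'$. It is therefore at least $\bar\psi$ on that cube. By (R4), $\psi_i-\bar\psi$ is valid on $X'$.

*Case 4: $\alpha\ne\bot$ on $X'$, and $u\notin\alpha(X')$.* By Theorem 3, $d(\alpha,u)-1/\Lambda_n$ is valid on $X'$. By (a), $c_i^T$ is at least $-O(\kappa^{1/3}\delta_i)$ on the grid cube. For large $\kappa$,
$$\kappa^{2/3}\delta_i/\Lambda_n-O(\kappa^{1/3}\delta_i)\ge\delta_i\ge\bar\psi.$$
Hence $\psi_i-\bar\psi$ is again valid on $X'$.

Summing over the pieces and over $i$ completes the proof. □

### 4.5 Convergence rate

Points of large degree are more expensive in Theorem 4, but by Lemma 2 they occupy little volume. We therefore treat them at a lower accuracy.

*Proof of Theorem 1* Put $\varepsilon=\delta_L$ and $w_j=\delta_j/\varepsilon$ for $1\le j\le L$. By Lemma 2 there is a number $\Delta_j\lessapprox w_j^{(k-1)/(k+1)}$, with $\Delta_j\ge1$, such that the set
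$$Y_j=\{y\in Y:\deg_i(y)\le\Delta_j\text{ for }1\le i\le j\}$$
satisfies $|Y\setminus Y_j|\lessapprox1/w_j$. For round bodies we can take $Y_L=Y$. Let $X_j$ be the part of $K$ above $Y_j$. Theorem 4 gives a system on $X_j$ of order

$$\lessapprox\varepsilon^{-k/8}\,w_j^{\frac{3(k-1)}{4(k+1)}-\frac k8}=\varepsilon^{-k/8}\,w_j^{-\frac{(k-2)(k-3)}{8(k+1)}}\le\varepsilon^{-k/8}.\tag{15}$$

The last inequality holds because $(k-2)(k-3)\ge0$ for every integer $k$.

Let $X^*$ consist of those $z\in K$ for which $z+\kappa\delta_je_0\in X_j$ for some $j$. Partition $X^*$ according to the least such $j$, and transfer the corresponding systems by (R2). Since
$$s_p(z)=s_p(z+\kappa\delta_je_0)+\kappa\delta_j,$$
all functions $s_p$, $p\in P$, are valid for the combined system on $X^*$.

Above a point of $Y_j$, the set $K\setminus X^*$ has length at most $\kappa\delta_j$. For $j=0$ and $Y_0=Y$ this is trivially true. Using for each $y$ the largest $j$ with $y\in Y_j$, we obtain
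$$|K\setminus X^*|\le\kappa\varepsilon|Y|+\sum_{j=0}^{L-1}\kappa\delta_j\,|Y\setminus Y_{j+1}|\lessapprox\varepsilon.$$

Repeat the construction with each of the $2(k+1)$ vectors $\pm e_i$ in the role of $e_0$. Let $X$ be the intersection of the resulting sets $X^*$, and let $A$ combine their systems. Every supporting inequality of $K$ is a positive multiple of one of the inequalities treated. Hence $Q=Q(X,A)$ satisfies $X\subseteq Q\subseteq K$.

Thus $Q$ is a model of order $\lessapprox\varepsilon^{-k/8}$, and $|K\setminus Q|\lessapprox\varepsilon|K|$. If $K$ is round, then $X$ contains every $z$ for which all points $z\pm\kappa\varepsilon e_i$ lie in $K$. It therefore contains $(1-\kappa\varepsilon/r_0)K$, and $d_H(K,Q)\lessapprox\varepsilon$.

We have obtained order at most $\kappa^{Lk/8+C}$ and error at most $\kappa^{-L+C}$, where $C$ depends only on $k$. Choose $L$ so that $(L-C)/(Lk/8+C)>8/k-\tau$, and define $\kappa$ by $m=\kappa^{Lk/8+C}$. □

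### 4.6 Optimality of the rate

The proof combines a packing of convex bodies as in Bronshtein (1976) with the rescaling and rounding approach of Rothvoß (2013) and Briët et al. (2015). For related polyhedral bounds see Litvak et al. (2014). In this section, constants depend only on $k$.

*Proof of Theorem 2* For small $\varepsilon$, choose $\Theta(\varepsilon^{-k/2})$ unit vectors $w^j$ at mutual distance at least $3\sqrt\varepsilon$, with all coordinates at least $1/(2\sqrt{k+1})$. Let $\chi\ge0$ be smooth, supported in $B$, and equal to $1$ on $\frac12B$. For a binary vector $\theta$ put
$$K_\theta=\Big\{z:\ \|z\|^2+c_1\varepsilon\sum_j\theta_j\,\chi\big((z-w^j)/\sqrt\varepsilon\big)\le1\Big\}.$$
For small $c_1$ and $\varepsilon$, the defining function has Hessian between $I$ and $3I$, and its gradient has norm in $[1,3]$ on the boundary. Hence $K_\theta$ is $\frac13$-round. The function is also nondecreasing in each coordinate on the nonnegative orthant, so the nonnegative part of $K_\theta$ is a dominated region. What follows applies to these parts without change.

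Each $\theta_j=1$ removes from $B$ a set of volume $\Theta(\varepsilon^{1+k/2})$, and these sets are disjoint. The Gilbert–Varshamov bound therefore gives $\exp(c_2\varepsilon^{-k/2})$ bodies whose pairwise symmetric differences have volume at least $4c_3\varepsilon$. Suppose that each contains a model $Q_\theta$ of order $m$ with $|K_\theta\setminus Q_\theta|\le c_3\varepsilon$.

We normalize $Q_\theta=\pi(\mathcal L\cap\mathbb S^m_+)$ as follows. Choose a polytope $\mathcal P\subseteq\mathcal L\cap\mathbb S^m_+$ with $|Q_\theta\setminus\pi(\mathcal P)|\le\varepsilon^2$. Restrict its matrices to the sum of their ranges. After a congruence, the determinant is maximized over $\mathcal P$ at $I$. The first-order optimality condition then shows that all matrices in $\mathcal P$ have trace at most $m$. They are thus within Frobenius distance $2m$ of $I$.

Let $(E_l)$ be an orthonormal basis of the span of $\mathcal P-I$, and write $\pi(I+\sum x_lE_l)=z^\circ+Dx$. The set
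$$Q'_\theta=\Big\{z^\circ+Dx:\ I+\sum_lx_lE_l\succeq0,\ \|x\|\le2m\Big\}$$
lies between $\pi(\mathcal P)$ and $Q_\theta$. All $x$ with $\|x\|\le1$ are feasible. Consequently the data $(E_l)$, $z^\circ$ and $D$ consist of $O(m^4)$ numbers in $[-1,1]$.

Suppose that two data sets have the same format and differ entrywise by at most $\varepsilon^2/m^4$. For $\|x\|\le2m$, their matrices $\sum x_lE_l$ differ in norm by at most $\eta=2\varepsilon^2/m$. If $x$ is feasible for one of them, then $x/(1+\eta)$ is feasible for the other. The two sets $Q'_\theta$ are therefore at Hausdorff distance $O(\varepsilon^2)$. The corresponding bodies have a symmetric difference of volume at most $2c_3\varepsilon+O(\varepsilon^2)$, so they coincide. Counting rounded data sets gives

$$\varepsilon^{-k/2}=O\big(m^4\log(m/\varepsilon)\big).\tag{16}$$

This is false if $\varepsilon$ is a sufficiently small constant multiple of $(m^4\log m)^{-2/k}$, which proves the volume bound. The Hausdorff bound follows from $|K\setminus Q|=O(d_H(K,Q))$. For polyhedral models the normalization preserves diagonality, and the data consist of $O(m^2)$ numbers. □

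### 4.7 Application to optimal values and Lagrange multipliers

Let $K$ be the dominated region (2), and let $Q_m\subseteq K$ be models of order $m$ from Theorem 1(1), with $\tau$ tending slowly to zero. Replace (1) by the semidefinite program
$$V_m(b)=\sup\{z_0:\ z\in Q_m,\ z_i\ge b_i,\ i=1,\dots,k\},$$
again with value $0$ when infeasible. At almost every interior feasible $b$, the optimal Lagrange multipliers of the two problems are $-\nabla V(b)$ and $-\nabla V_m(b)$.

**Corollary 1** *Under the assumptions of Sect. 2.1, $V_m\le V$ on $[0,1]^k$, and*
$$\int_{[0,1]^k}(V-V_m)\,db\le m^{-8/k+o(1)}.$$
*For every fixed closed box $D$ in the interior of the set of feasible $b\geqq0$,*
$$\int_D\|\nabla V-\nabla V_m\|\,db\le m^{-4/k+o(1)}.$$

*Proof* The region between $0$ and the graph of $V_m$ contains $Q_m$ and is contained in $K$. This proves the first claim. Denote the first integral by $\eta$.

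The sets $Q_m$ are convex and exhaust the volume of $K$. For large $m$, their projections therefore contain a fixed neighborhood of $D$. On a smaller neighborhood, $V$ and $V_m$ are concave and uniformly Lipschitz. Each partial derivative is bounded and monotone in its own coordinate direction. It thus differs from the difference quotient with step $t$ by $O(t)$ in $L^1(D)$. The second integral is consequently $O(t+\eta/t)$ for all small $t>0$, and hence $O(\sqrt\eta)$. □

## 5 Conclusions

For every fixed number $k$ of constraints, semidefinite models of order $m$ approximate convex nondominated sets in volume at the rate $m^{-8/k+o(1)}$. This exponent is optimal. It is four times the exponent for vertex descriptions, and at least twice that for any polyhedral model. The gain concerns the order of the matrix inequality. In the worst case the model still contains about $\varepsilon^{-k/2}$ numbers, and no claim is made about running times.

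Two questions remain open. The first is whether the factor $m^{o(1)}$ can be replaced by a power of $\log m$. The second is whether the exponent $8/k$ holds in the Hausdorff distance without curvature assumptions. By Theorem 4, the obstacle to the latter lies only at points that are nearly optimal for many essentially different multipliers.
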